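\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm,a4paper]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\title{The Procrustes problem for projective measurements is hard to approximate, and uncomputable with a maximally mixed ancilla}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Procrustes problem for projective measurements asks in which orthonormal basis a quantum state should be measured so that its expected overlap with a target state is largest.
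We study its worst-case complexity when the two density matrices, of arbitrary dimension, are given explicitly.
We show that there is a universal constant $c>0$ such that approximating the optimum within a factor $1+c$ is NP-hard.
If the measurement may also act on a maximally mixed ancilla of unrestricted finite dimension, then no algorithm at all achieves this factor, and the ancilla dimension needed to come within this factor of the optimum has no computable bound.
Nevertheless, the spectra of the states determine both optima up to a factor $2$.
We also show that the objective can have $2^k$ local maxima with distinct values in dimension $6k$, even for commuting states, and that it is undecidable whether a three-outcome measurement is a limit of projective measurements with maximally mixed ancillas.
The main tool is an encoding of Ising problems with matrix-valued spins into pairs of states, with an error that is uniform in the ancilla dimension.
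\end{abstract}

\section{Introduction}

The back-action of a Projective Measurement (PM) can be used to move a quantum system towards a target state \cite{pechen}.
Two questions arise in the design of such a measurement.
The first is whether the best one can be found efficiently.
The second is how much can be gained by measuring in a larger space, and how large that space has to be.
This paper addresses both questions for a single measurement.

Let $\rho$ and $\tau$ be states on a space $\mathcal S$ of dimension $r$, and let $P(\mathcal S)$ be the set of PMs $\mathcal P=(P_1,\ldots,P_r)$ with rank-one projectors.
Measuring $\rho$ leaves the system in the state $P_i$ with probability $\Tr[\rho P_i]$.
The Procrustes problem is to minimize the expected squared Frobenius distance from this random state to $\tau$.
The minimum equals $1+\Tr[\tau^2]-2\,\OPT_1(\rho,\tau)$, where
\begin{equation}
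\OPT_1(\rho,\tau)=\max_{\mathcal P\in P(\mathcal S)}\Tr\bigl[\tau\,\mathcal P[\rho]\bigr],
\qquad
\mathcal P[\rho]=\sum_i P_i\rho P_i .
\label{eq:opt1}
\end{equation}
Senen-Cerda \cite{senen} compared \eqref{eq:opt1} with the optimum over PMs of an $n$-dimensional space $\mathcal H\supseteq\mathcal S$.
That work bounds the worst-case ratio $K_{n,r}$ by $O(\log(r)^4)$ and conjectures a constant bound.
One motivation is computational, since such a bound reduces the problem on $\mathcal H$ to the smaller problem \eqref{eq:opt1}.
No method for solving \eqref{eq:opt1} itself is obtained there, and the complexity of its optimization landscape is left open.

There is a second way to enlarge the space.
We may attach an $m$-dimensional ancilla in the maximally mixed state, measure both systems jointly, and discard the ancilla.
The optimum becomes
\begin{equation}
\OPT_m(\rho,\tau)=\max_{\mathcal P\in P(\mathcal S\otimes\C^m)}
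\Tr\Bigl[(\tau\otimes\one_m)\,\mathcal P\Bigl[\rho\otimes\frac{\one_m}{m}\Bigr]\Bigr],
\qquad
\OPT_\infty=\sup_{m\geq1}\OPT_m .
\label{eq:optm}
\end{equation}
Such an ancilla supplies no purity and is regarded as free in the theory of noisy operations \cite{hho}.
It can still increase the optimum, as a qutrit example in Section~\ref{sec:prelim} shows.

Our main contribution is to show that there is a universal constant $c>0$ such that, with $r$ part of the input,
\begin{itemize}
\item approximating $\OPT_1$ within a factor $1+c$ is NP-hard, and
\item no algorithm, whatever its running time, approximates $\OPT_\infty$ within a factor $1+c$.
\end{itemize}
Both statements hold for states whose eigenvalues all lie in $[1/(2r),3/(2r)]$.
It follows that no computable function of $r$ bounds the ancilla dimension needed to come within this factor of $\OPT_\infty$.

The constant $c$ in our proof is very small, but hardness can only hold up to some constant factor.
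If $\Lambda$ is the inner product of the decreasingly ordered spectra of $\rho$ and $\tau$, we prove by a greedy construction that
\begin{equation}
\tfrac12\Lambda\leq\OPT_1\leq\OPT_\infty\leq\Lambda .
\label{eq:sandwich}
\end{equation}
Thus the suboptimality ratio $\OPT_\infty/\OPT_1$ always lies in $[1,2]$, although it cannot be computed.
The same construction gives $K_{n,r}\leq2$ as a by-product.
We also show that the objective in \eqref{eq:opt1} can have exponentially many local maxima, already for commuting states.

Our second contribution is the reduction behind the hardness results.
The difficulty is that \eqref{eq:optm} depends on only two matrices, and that the measurement is free to entangle the system with the ancilla.
Given a graph, we construct $\rho$ and $\tau$ so that a nearly optimal measurement has to select one $m\times m$ reflection for each vertex.
The objective then records the Ising energy of these reflections.
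All errors are measured in the normalized Frobenius norm, and they depend neither on the graph nor on $m$.
At $m=1$ the construction contains Max-Cut, and for unbounded $m$ it contains the value of a synchronous nonlocal game.
An intermediate step also yields an undecidability result for Positive Operator-Valued Measures (POVMs) with three outcomes.

\subsection{Related Literature}

Control by nonselective measurements was studied in \cite{pechen}, and the critical points of \eqref{eq:opt1} in \cite{wang}.
When the optimization runs over all Kraus maps, the landscape has no suboptimal local maxima \cite{wu}.
Salazar \cite{salazar} recently proved that a large class of measured divergences between two faithful states has no suboptimal local maxima over PMs either.
For \eqref{eq:opt1}, the simulations in \cite{senen} suggested the presence of saddle points or local maxima.

Quadratic optimization over Grassmann and Stiefel manifolds is NP-hard \cite{lly,llt}, and so is the unbalanced Procrustes problem \cite{shu}.
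Tight hardness of approximation is known for the noncommutative Grothendieck problem \cite{brs}.
These results concern other objectives, and we are not aware of an earlier hardness result for \eqref{eq:opt1}.

Simulation of POVMs by PMs was introduced in \cite{ogwa}.
A dimension-free simulation of noisy POVMs is given in \cite{ko}, and a complete hierarchy of semidefinite programs for ancilla-free simulability in \cite{brinster}.
Our results exclude a complete computable hierarchy when maximally mixed ancillas of unbounded dimension are allowed.
For quantum channels, the connection between such ancillas and the Connes embedding problem is due to Haagerup and Musat \cite{hm}; see also \cite{mr}.
Our source of undecidability is $\mathrm{MIP}^*=\mathrm{RE}$ \cite{jnvwy}, in its version with answers of constant length \cite{dong}.
Gap-preserving reductions from games to constraint and graph problems appear in \cite{cm,mss}, and Lemma~\ref{lem:halting} below is a simple reduction of that kind.

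Our proofs use the quantum Margulis expanders of Gross and Eisert \cite{ge} and the orthogonalization theorem of de la Salle \cite{dls}.
Penalties on separated scales are familiar from perturbative gadgets for Hamiltonians \cite{kkr}.
The construction in Section~\ref{sec:pooling} is inspired by the disclosure problem of Rayo and Segal \cite{rs}, in which a product of two conditional means is maximized by pooling oppositely ordered pairs.

\section{Preliminaries}
\label{sec:prelim}

All Hilbert spaces are complex and finite-dimensional.
We write $\tr=\Tr/\dim$ for the normalized trace, $\|A\|_2=\tr[A^\dagger A]^{1/2}$, and $\|A\|$ for the operator norm.
The trace of a block of an operator is normalized on the space of that block.
In the presence of an ancilla $\C^m$ we identify $A$ with $A\otimes\one_m$.
The letter $C$ denotes universal constants, and $C_\kappa$ constants that depend only on $\kappa$.
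Their values may change from line to line, but they never depend on a dimension.

A POVM is a tuple of nonnegative operators with sum $\one$.
A \emph{$p$-outcome PM} is a POVM of $p$ projectors of any rank, while the set $P(\mathcal S)$ always consists of rank-one PMs.
A \emph{reflection} is a self-adjoint unitary.
Reflections are the extreme points of the set of self-adjoint contractions.
We will round POVMs to PMs with the following result.

\begin{lemma}[de la Salle \cite{dls}]
\label{lem:dls}
For every POVM $(M_1,\ldots,M_p)$ there is a $p$-outcome PM $(P_1,\ldots,P_p)$ on the same space such that
\[
\sum_k\|M_k-P_k\|_2^2\leq9\Bigl(1-\sum_k\tr[M_k^2]\Bigr).
\]
\end{lemma}

Inputs to algorithms are \emph{rational} matrices, meaning that their entries have rational real and imaginary parts.
To approximate $z$ within a factor $1+c$ is to output a rational $\tilde z$ with $\tilde z\leq z\leq(1+c)\tilde z$.

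\subsection{Procrustes problem with a maximally mixed ancilla}

For self-adjoint operators $A,B$ on $\mathcal S$, define
\[
\mathsf P_m(A,B)=\max_{\mathcal P\in P(\mathcal S\otimes\C^m)}\tr\bigl[B\,\mathcal P[A]\bigr].
\]
If $\mathcal P$ is given by the basis $(e_i)$, then $\tr[B\mathcal P[A]]=\E_i\,\bra{e_i}A\ket{e_i}\bra{e_i}B\ket{e_i}$, where $\E_i$ is the uniform average over the basis.
For states we have $\OPT_m(\rho,\tau)=r\,\mathsf P_m(\rho,\tau)$.
Since $\mathcal P$ is unital and preserves the trace,
\begin{equation}
\tr\bigl[(B+b\one)\,\mathcal P[A+a\one]\bigr]=\tr\bigl[B\,\mathcal P[A]\bigr]+a\,\tr[B]+b\,\tr[A]+ab
\label{eq:shift}
\end{equation}
for real $a,b$.
We can therefore work with self-adjoint operators and turn them into states at the end.

\begin{example}
Let $\rho=\frac13\mathrm{diag}(0,1,2)$ and $\tau=\frac13\mathrm{diag}(2,0,1)$.
Then $\OPT_1<\OPT_2=\OPT_\infty=10/27$.
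\end{example}

To see this, let $w_{i0},w_{i1},w_{i2}$ be the weights of the $i$th basis vector on the three levels of the qutrit.
Each has average $1/3$, and the objective in \eqref{eq:optm} is
\[
\frac23\,\E_i\Bigl[(w_{i1}+2w_{i2})\Bigl(1-w_{i1}-\frac{w_{i2}}2\Bigr)\Bigr]
=\frac23\Bigl(1-\E_i(w_{i1}+w_{i2})^2-\frac12\E_i\,w_{i1}w_{i2}\Bigr)\leq\frac{10}{27}.
\]
Equality holds exactly when every vector has weights $(\frac13,\frac23,0)$ or $(\frac13,0,\frac23)$.
This requires $3m/2$ vectors of each kind, which is impossible for $m=1$.
For $m=2$, take the Fourier basis of $\mathrm{span}\{\ket{0,j},\ket{j,1},\ket{j,2}\}$ for $j=1,2$.

\subsection{Ising problems with matrix spins}

\begin{definition}
An \emph{Ising instance} $(G,h)$ consists of a multigraph $G$ on $[N]$, without loops or isolated vertices, and rational numbers $h_1,\ldots,h_N\in[-2,2]$.
Let $\vec E$ be the set of arcs obtained by orienting each edge in both directions.
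The value with spins of dimension $m$ is
\begin{equation}
\mathsf I_m(G,h)=\max_{s_1,\ldots,s_N}\ \frac1{|\vec E|}\sum_{(v,w)\in\vec E}\bigl(h_v\,\tr[s_v]-\tr[s_vs_w]\bigr),
\label{eq:ising}
\end{equation}
where the $s_v$ are reflections on $\C^m$.
We put $\mathsf I_\infty=\sup_m\mathsf I_m$.
\end{definition}

In the input, parallel edges are listed one by one.
Because there are no loops, the objective is affine in each $s_v$.
Hence the maximum is unchanged if the $s_v$ range over all self-adjoint contractions.

\section{Complexity of the Procrustes problem}

Our main result states that the Procrustes problem reproduces every Ising instance, for all ancilla dimensions at once.
It is proved in Section~\ref{sec:main}.

\begin{theorem}
\label{thm:main}
For every $\varepsilon>0$ there are a rational $\beta>0$ and a polynomial-time algorithm with the following property.
Given an Ising instance $(G,h)$, the algorithm outputs a rational number $\alpha$ and rational states $\rho,\tau$ of dimension $r=80N|\vec E|$, with eigenvalues in $[1/(2r),3/(2r)]$, such that
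\begin{equation}
\bigl|\,r\,\OPT_m(\rho,\tau)-\alpha-\beta\,\mathsf I_m(G,h)\bigr|\leq\beta\varepsilon
\qquad\text{for all } m\geq1 .
\label{eq:main}
\end{equation}
\end{theorem}

Since $\beta$ does not depend on the instance, constant gaps are preserved.
This has the following consequences, which are proved in Section~\ref{sec:hardness}.

\begin{theorem}
\label{thm:hard}
There is a universal constant $c>0$ such that the following hold for pairs of rational states of arbitrary dimension $r$, even if all their eigenvalues lie in $[1/(2r),3/(2r)]$.
\begin{itemize}
\item[(a)] It is NP-hard to approximate $\OPT_1$ within a factor $1+c$.
\item[(b)] No algorithm approximates $\OPT_\infty$ within a factor $1+c$. The same is true for the ratio $\OPT_\infty/\OPT_1$.
\item[(c)] There is no computable function $m(r)$ such that $\OPT_\infty\leq(1+c)\max_{m\leq m(r)}\OPT_m$ for all such pairs.
\end{itemize}
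\end{theorem}

The same phenomenon occurs in the implementation of a given measurement.
Let $\mathcal N(d)$ be the closure of the set of POVMs on $\C^d$ of the form
\[
M_k=(\mathrm{id}\otimes\tr)(P_k),\qquad k=1,2,3,
\]
where $(P_1,P_2,P_3)$ is a three-outcome PM on $\C^d\otimes\C^m$ for some $m$.
These are the POVMs that can be realized to arbitrary accuracy by a PM and a maximally mixed ancilla.
We use the distance $\sum_k\|M_k-M_k'\|_2$ between POVMs.

\begin{theorem}
\label{thm:povm}
There is a universal constant $c>0$ such that no algorithm, given $d$ and a rational three-outcome POVM $M$ on $\C^d$, distinguishes the case $M\in\mathcal N(d)$ from the case where $M$ has distance at least $c$ from $\mathcal N(d)$.
\end{theorem}

Three outcomes are needed here, since every two-outcome POVM is a mixture of PMs by the spectral theorem.

The next result limits how far Theorem~\ref{thm:hard} can be improved.
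For nonnegative operators put $\Lambda(A,B)=\sum_j\lambda_j(A)\lambda_j(B)$, with eigenvalues in decreasing order.

\begin{theorem}
\label{thm:two}
Let $\rho,\tau$ be states supported on an $r$-dimensional subspace $\mathcal S\subseteq\mathcal H$.
There is $\mathcal Q\in P(\mathcal S)$, obtained from $O(r)$ eigenvector computations, such that for all $m\geq1$ and $\mathcal P\in P(\mathcal H\otimes\C^m)$,
\[
\Tr\bigl[(\tau\otimes\one_m)\,\mathcal P[\rho\otimes\one_m/m]\bigr]\leq\Lambda(\rho,\tau)\leq2\,\Tr\bigl[\tau\,\mathcal Q[\rho]\bigr].
\]
\end{theorem}

Taking $\mathcal H=\mathcal S$ gives \eqref{eq:sandwich}, and taking $m=1$ gives the constant bound on $K_{n,r}$ conjectured in \cite{senen}.
The factor $2$ in the comparison with $\Lambda$ is attained by two orthogonal pure states of a qubit.

Our last result concerns the landscape.
It shows that suboptimal local maxima occur on an open set of instances, already in dimension six.

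\begin{theorem}
\label{thm:traps}
For every $k\geq1$ there are commuting states $\rho,\tau$ of full rank on $\C^{6k}$ such that $\mathcal P\mapsto\Tr[\tau\mathcal P[\rho]]$ has at least $2^k$ local maxima on $P(\C^{6k})$ with pairwise distinct values.
The same conclusion holds for all pairs of states sufficiently close to $(\rho,\tau)$.
\end{theorem}

Theorems~\ref{thm:two} and~\ref{thm:traps} are proved in Section~\ref{sec:landscape}.

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:main}

The proof has five steps, carried out in Sections~\ref{sec:spins}--\ref{sec:combine}.
\begin{itemize}
\item[(i)] \emph{Encoding the spins.} We find ten unitaries such that an operator which almost commutes with them is close to a direct sum of spins, one for each vertex.
\item[(ii)] \emph{Reduction to one reflection.} We merge the commutation constraints and the Ising energy into a single objective $\tr[D_1sD_2s]+\tr[Ls]$, where $s$ is a reflection.
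\item[(iii)] \emph{Linearization.} We obtain this quadratic objective from a linear objective over three-outcome PMs.
\item[(iv)] \emph{Pooling.} We construct a Procrustes problem whose optimal bases correspond to three-outcome PMs. A small perturbation then produces any linear objective.
\item[(v)] \emph{Combining all steps.} We choose the scales of the previous steps and normalize.
\end{itemize}
In step (iv) the ranks of the three projectors are prescribed.
For this reason, each intermediate problem also has a \emph{balanced} value with prescribed ranks, marked by a superscript $0$.
We prove upper bounds for the unrestricted values and lower bounds for the balanced ones.

\subsection{Encoding the spins}
\label{sec:spins}

We need quantum expanders in every dimension.
The following version of the construction in \cite{ge} is proved in Appendix~\ref{app:expander}.

\begin{lemma}
\label{lem:expander}
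For every $d\geq1$ there are unitaries $u^{(d)}_1,\ldots,u^{(d)}_4$ on $\C^d$, whose entries can be approximated in time polynomial in $d$ and in the number of digits, such that for every space $\mathcal K$ and every operator $x$ on $\C^d\otimes\mathcal K$,
\[
\bigl\|x-\one_d\otimes(\tr\otimes\mathrm{id})(x)\bigr\|_2^2\leq C\sum_{j=1}^4\bigl\|[u_j^{(d)}\otimes\one,x]\bigr\|_2^2 .
\]
\end{lemma}

Fix an instance $(G,h)$ and let $\mathcal K=\C^{\vec E}\otimes\C^N$.
Let $\Pi_v$ be the projector of $\C^{\vec E}$ onto the arcs leaving $v$, and let $d_v$ be its rank.
Let $Z=\mathrm{diag}(e^{2\pi\mathrm ij/N})_{j\in[N]}$.
We define ten unitaries on $\mathcal K$ by
\[
U_1=\one,\qquad
U_{1+j}=\one\otimes u_j^{(N)},\qquad
U_6=\sum_v\Pi_v\otimes Z^v,\qquad
U_{6+j}=\Bigl(\bigoplus_vu_j^{(d_v)}\Bigr)\otimes\one,
\]
where $j\in[4]$.
Let $W$ be the reflection of $\mathcal K$ that reverses each arc and acts trivially on $\C^N$, and let $H=\sum_vh_v\Pi_v\otimes\one$.
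For a self-adjoint $x$ on $\mathcal K\otimes\C^m$, put
\[
\phi(x)=\tr[Hx]-\tr[WxWx].
\]

\begin{lemma}
\label{lem:spins}
There is a reflection $x$ on $\mathcal K\otimes\C^m$ that commutes with all $U_j$ and has $\phi(x)=\mathsf I_m$.
Conversely, every self-adjoint contraction $x$ on this space satisfies
\[
\phi(x)\leq\mathsf I_m+C\max_j\|[U_j,x]\|_2 .
\]
\end{lemma}

\begin{proof}
An operator of the form
\begin{equation}
\sum_v\Pi_v\otimes\one_N\otimes s_v
\label{eq:spinform}
\end{equation}
commutes with all $U_j$, and its value under $\phi$ is the objective in \eqref{eq:ising}.
This proves the first claim.

For the second, let $\xi=\max_j\|[U_j,x]\|_2$.
Let $x'$ be obtained from $x$ by taking the normalized partial trace over $\C^N$ and tensoring with $\one_N$.
Lemma~\ref{lem:expander} gives $\|x-x'\|_2\leq C\xi$, and therefore $\|[U_6,x']\|_2\leq C\xi$.
Write the $(v,w)$ block of $x'$ as $x'_{vw}\otimes\one_N$.
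The corresponding block of $[U_6,x']$ is $x'_{vw}\otimes(Z^v-Z^w)$, and $\|Z^v-Z^w\|_2^2=2$ for $v\neq w$.
Hence $x''=\sum_v\Pi_vx'\Pi_v$ satisfies
\[
\|x'-x''\|_2^2=\tfrac12\|[U_6,x']\|_2^2\leq C\xi^2 .
\]
It follows that $\|[U_j,x'']\|_2\leq C\xi$ for $7\leq j\leq10$.
Apply Lemma~\ref{lem:expander} in each diagonal block of $x''$, and sum the inequalities with weights $d_v/|\vec E|$.
This gives an operator $x'''$ of the form \eqref{eq:spinform} with $\|x-x'''\|_2\leq C\xi$.
The three maps that we applied are positive and unital, so the $s_v$ are self-adjoint contractions and $\phi(x''')\leq\mathsf I_m$.
Finally, $|\phi(x)-\phi(x''')|\leq4\|x-x'''\|_2$.
\end{proof}

\subsection{Reduction to one reflection}

Let $\mathcal K'=\C^{20}\otimes\mathcal K$, with blocks numbered $0,\ldots,19$.
For $\mu\geq1$ define
\begin{align*}
Y_0&=\sum_{j=1}^{10}\bigl(\ket0\bra j\otimes\one+\ket{11}\bra j\otimes U_j\bigr),
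&Y&=\ket0\bra0\otimes W+\mu(Y_0+Y_0^\dagger),\\
X&=\mu^3\sum_{i=0}^{19}(i+11)\ket i\bra i\otimes\one,
&L&=\ket0\bra0\otimes H .
\end{align*}
Put $D_1=X+Y$, $D_2=X-Y$, and $\kappa=40\mu^3$.
Since $\|Y_0\|\leq\sqrt{20}$, we have $\|Y\|\leq10\mu$, and so $\one\leq D_1,D_2\leq\kappa\one$.
For self-adjoint $s$ on $\mathcal K'\otimes\C^m$, let
\begin{equation}
q(s)=\tr[D_1sD_2s]+\tr[Ls]=\bigl\|D_2^{1/2}sD_1^{1/2}\bigr\|_2^2+\tr[Ls].
\label{eq:q}
\end{equation}
Let $\mathsf R_m$ be the maximum of $q$ over reflections, and $\mathsf R_m^0$ its maximum over reflections of trace zero.
As $q$ is convex, $\mathsf R_m$ is also its maximum over self-adjoint contractions.

\begin{proposition}
\label{prop:reflection}
Let $\alpha_1=\tr[X^2+Y^2]-1/20$. For all $m\geq1$,
\[
\mathsf I_m\leq20(\mathsf R_m^0-\alpha_1)\leq20(\mathsf R_m-\alpha_1)\leq\mathsf I_m+C\mu^{-2}.
\]
\end{proposition}

\begin{proof}
By cyclicity, $\tr[D_1sD_2s]=\tr[XsXs]-\tr[YsYs]$.
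For a reflection $s$ this gives $20(q(s)-\alpha_1)=f(s)$, where we define, for all self-adjoint $s$,
\[
f(s)=1+20\,\tr[Ls]-10\|Xs-sX\|_2^2-10\|Ys+sY\|_2^2 .
\]
On a block-diagonal operator $\bar s=\sum_i\ket i\bra i\otimes s_i$, a blockwise computation yields
\begin{equation}
f(\bar s)=\phi(s_0)+1-\tr[s_0^2]-\mu^2\xi^2,
\qquad
\xi^2=\sum_{j=1}^{10}\bigl(\|s_0+s_j\|_2^2+\|U_js_j+s_{11}U_j\|_2^2\bigr).
\label{eq:fbar}
\end{equation}

For the lower bound, take the reflection $x$ from Lemma~\ref{lem:spins}.
Set $s_i=-x$ for $1\leq i\leq10$, and $s_i=x$ in the other ten blocks.
Then $\bar s$ is a reflection of trace zero with $\xi=0$, so $f(\bar s)=\mathsf I_m$.

For the upper bound, let $s$ be any reflection, let $\bar s$ be its block-diagonal part, and let $\delta=\|s-\bar s\|_2\leq1$.
The eigenvalues of $X$ on different blocks differ by at least $\mu^3$, so $\|Xs-sX\|_2\geq\mu^3\delta$.
We also have $\tr[Ls]=\tr[L\bar s]$ and $\|Y\|\leq10\mu$.
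Therefore
\begin{equation}
f(s)\leq f(\bar s)+C\mu^2\delta-10\mu^6\delta^2 .
\label{eq:fs}
\end{equation}
Each $s_i$ is a contraction and $\frac1{20}\sum_i(1-\tr[s_i^2])=\delta^2$, so $1-\tr[s_0^2]\leq20\delta$.
The definition of $\xi$ gives $\|U_js_0-s_{11}U_j\|_2\leq2\xi$ for every $j$.
For $j=1$ this reads $\|s_0-s_{11}\|_2\leq2\xi$, and hence $\|[U_j,s_0]\|_2\leq4\xi$ for every $j$.
Combining Lemma~\ref{lem:spins} with \eqref{eq:fbar} and \eqref{eq:fs}, we obtain
\[
f(s)\leq\mathsf I_m+(C\xi-\mu^2\xi^2)+(C\mu^2\delta-10\mu^6\delta^2)\leq\mathsf I_m+C\mu^{-2}.\qedhere
\]
\end{proof}

\subsection{Linearization}

Let $\mathcal V=\mathcal K'\oplus\mathcal K'$.
For $0<\theta\leq1$ define operators on $\mathcal V$ by
\begin{equation}
\Gamma_1=-\Gamma_2=2\begin{pmatrix}\theta^2L&\theta D_1^{1/2}\\ \theta D_1^{1/2}&0\end{pmatrix},
\qquad
\Gamma_3=2\begin{pmatrix}-D_2^{-1}&0\\0&2\theta\kappa\one\end{pmatrix}.
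\label{eq:gamma}
\end{equation}
They have norm at most $4\kappa$.
Let $\mathsf T_m$ be the maximum of $\sum_k\tr[\Gamma_kP_k]$ over three-outcome PMs on $\mathcal V\otimes\C^m$.
Let $\mathsf T_m^0$ be the maximum over those with $(\tr[P_1],\tr[P_2],\tr[P_3])=(\frac14,\frac14,\frac12)$.
For small $\theta$, a good $P_3$ is a slight rotation of the projector onto the second summand.
Optimizing this rotation produces the quadratic term in \eqref{eq:q}.

\begin{proposition}
\label{prop:linear}
For all $m\geq1$,
\[
\mathsf R_m^0-C_\kappa\theta\leq\theta^{-2}(\mathsf T_m^0-2\theta\kappa)\leq\theta^{-2}(\mathsf T_m-2\theta\kappa)\leq\mathsf R_m .
\]
\end{proposition}

\begin{proof}
Write $S=P_1-P_2$ and $R=P_3$ as $2\times2$ block matrices. Then
\begin{equation}
\sum_k\tr[\Gamma_kP_k]-2\theta\kappa
=\theta^2\tr[LS_{11}]+2\theta\,\mathrm{Re}\,\tr[D_1^{1/2}S_{21}]-\tr[D_2^{-1}R_{11}]-2\theta\kappa\,\tr[\one-R_{22}].
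\label{eq:linear}
\end{equation}
The relations $RS=0$ and $R^2=R$ imply
\[
S_{21}=-R_{21}S_{11}+(\one-R_{22})S_{21},
\qquad
R_{11}\geq R_{21}^\dagger R_{21}.
\]
Since $\one-R_{22}\geq0$, we have $|\tr[D_1^{1/2}(\one-R_{22})S_{21}]|\leq\kappa\,\tr[\one-R_{22}]$.
This contribution is absorbed by the last term of \eqref{eq:linear}.
Thus \eqref{eq:linear} is at most
\[
\theta^2\tr[LS_{11}]
-2\theta\,\mathrm{Re}\,\tr\bigl[(R_{21}D_2^{-1/2})(D_2^{1/2}S_{11}D_1^{1/2})\bigr]
-\bigl\|R_{21}D_2^{-1/2}\bigr\|_2^2
\leq\theta^2q(S_{11}),
\]
where we completed the square.
The block $S_{11}$ is a self-adjoint contraction, so $q(S_{11})\leq\mathsf R_m$.

For the lower bound, let $s$ be a reflection of trace zero.
Put $K=D_1^{1/2}sD_2$ and
\[
U=\exp\begin{pmatrix}0&-\theta K^\dagger\\ \theta K&0\end{pmatrix}.
\]
Let $P_1,P_2,P_3$ be the conjugates $U(\cdot)U^\dagger$ of $\frac{\one+s}2\oplus0$, $\frac{\one-s}2\oplus0$, and $0\oplus\one$.
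They have the prescribed traces.
With errors in operator norm, and constants depending only on $\kappa$,
\[
S_{11}=s+O(\theta^2),\quad
S_{21}=\theta Ks+O(\theta^3),\quad
R_{11}=\theta^2K^\dagger K+O(\theta^4),\quad
\one-R_{22}=O(\theta^2).
\]
Both $\tr[D_1^{1/2}Ks]$ and $\tr[D_2^{-1}K^\dagger K]$ equal $\tr[D_1sD_2s]$.
Hence \eqref{eq:linear} equals $\theta^2q(s)+O(\theta^3)$.
\end{proof}

\subsection{Pooling}
\label{sec:pooling}

We now return to the Procrustes objective.
The construction will be used again in Section~\ref{sec:landscape}, so we describe it for any space $\mathcal V$ and any number of outcomes.
Let $(Q_1,\ldots,Q_p)$ be a PM on $\mathcal V$, let $t_1,\ldots,t_p$ be distinct positive numbers, and let $A_1,B_1$ be self-adjoint operators on $\mathcal V$.
For $0<\eta\leq1$ define, on $\mathcal S=\mathcal V\oplus\mathcal V$,
\begin{equation}
A=\eta A_1\oplus\sum_kt_kQ_k,
\qquad
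B=\eta B_1\oplus\Bigl(-\sum_kt_k^{-1}Q_k\Bigr).
\label{eq:AB}
\end{equation}

\begin{lemma}
\label{lem:pool}
Let $\mathcal P\in P(\mathcal S\otimes\C^m)$ be given by the basis $(x_i\oplus y_i)_i$, and let $w_{ik}=\bra{y_i}Q_k\ket{y_i}$. Then
\[
\tr\bigl[B\,\mathcal P[A]\bigr]=-\tfrac14-\Delta+\eta F_1+\eta^2F_2,
\]
where $|F_2|\leq\|A_1\|\|B_1\|$, $\Delta=\E_i\Delta_i$, and
\[
\Delta_i=\Bigl(\sum_kw_{ik}-\frac12\Bigr)^2+\sum_{k<l}\frac{(t_k-t_l)^2}{t_kt_l}w_{ik}w_{il},
\qquad
F_1=\E_i\sum_kw_{ik}\bra{x_i}(t_kB_1-t_k^{-1}A_1)\ket{x_i}.
\]
\end{lemma}

\begin{proof}
Expand the product of the diagonal entries of $A$ and $B$ in powers of $\eta$.
The terms of order one and two are as stated.
For the constant term, use
\[
\Bigl(\sum_kt_kw_{ik}\Bigr)\Bigl(\sum_kt_k^{-1}w_{ik}\Bigr)=\Bigl(\sum_kw_{ik}\Bigr)^2+\sum_{k<l}\frac{(t_k-t_l)^2}{t_kt_l}w_{ik}w_{il}
\]
together with $\E_i\sum_kw_{ik}=\E_i|y_i|^2=1/2$.
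\end{proof}

When $\Delta=0$, every basis vector has half of its weight in the first summand and the other half in the range of a single $Q_k$.
Grouping the vectors by $k$ defines a PM on the first summand.
The next proposition makes this correspondence stable.

Take $\mathcal V$ and $\Gamma_k$ as in \eqref{eq:gamma}, $p=3$, and $(t_1,t_2,t_3)=(\frac12,1,2)$.
Let $Q_1,Q_2,Q_3$ be coordinate projectors of normalized traces $\frac14,\frac14,\frac12$.
The three vectors $(1,t_k,t_k^{-1})$ are linearly independent.
Hence there are unique self-adjoint operators $\Gamma_0,A_1,B_1$, of norm at most $C\kappa$, such that
\begin{equation}
\Gamma_k=\Gamma_0+t_kB_1-t_k^{-1}A_1,\qquad k=1,2,3 .
\label{eq:solve}
\end{equation}

\begin{proposition}
\label{prop:pool}
With these choices, for all $m\geq1$,
\[
\mathsf T_m^0-C_\kappa\eta\leq\frac4\eta\Bigl(\mathsf P_m(A,B)+\frac14\Bigr)+\tr[\Gamma_0]\leq\mathsf T_m+C_\kappa\eta^{1/3}.
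\]
\end{proposition}

\begin{proof}
Let $d=\dim(\mathcal V\otimes\C^m)$, so that a basis of $\mathcal S\otimes\C^m$ has $2d$ vectors.

For the lower bound, let $(P_k)$ attain $\mathsf T_m^0$.
The projectors $P_k$ and $Q_k\otimes\one_m$ have the same rank.
We can thus choose orthonormal bases $(u_j)$ and $(f_j)$ of $\mathcal V\otimes\C^m$, and labels $k_j$, with $P_{k_j}u_j=u_j$ and $Q_{k_j}f_j=f_j$.
The vectors $(u_j\oplus\pm f_j)/\sqrt2$ form an orthonormal basis with $\Delta=0$.
By \eqref{eq:solve}, this basis has $4F_1=\sum_k\tr[\Gamma_kP_k]-\tr[\Gamma_0]$.

For the upper bound, take any basis, and let $k(i)$ be an index that maximizes $w_{ik}$.
All coefficients $(t_k-t_l)^2/(t_kt_l)$ are at least $1/2$.
For $l\neq k(i)$ we therefore have $w_{il}^2\leq w_{il}w_{i,k(i)}\leq2\Delta_i$.
Together with the first term of $\Delta_i$ and Jensen's inequality, this yields
\begin{equation}
\E_i\sum_k\Bigl|w_{ik}-\frac12\,1_{\{k=k(i)\}}\Bigr|\leq C\sqrt\Delta .
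\label{eq:weights}
\end{equation}
Define two POVMs on $\mathcal V\otimes\C^m$ by
\[
M_k=\sum_{i:\,k(i)=k}\ket{x_i}\bra{x_i},
\qquad
M_k'=\sum_{i:\,k(i)=k}\ket{y_i}\bra{y_i}.
\]
From \eqref{eq:solve} and \eqref{eq:weights} we get
\begin{equation}
4F_1\leq\sum_k\tr[\Gamma_kM_k]-\tr[\Gamma_0]+C_\kappa\sqrt\Delta .
\label{eq:F1}
\end{equation}

We next show that $M$ is almost projective.
By \eqref{eq:weights}, $\sum_k\tr[M_k'Q_k]=2\,\E_iw_{i,k(i)}\geq1-C\sqrt\Delta$.
Since $\tr[(M_k')^2]\geq2\,\tr[M_k'Q_k]-\tr[Q_k]$, it follows that $\sum_k\tr[(M_k')^2]\geq1-C\sqrt\Delta$.
Orthogonality of the basis gives $\langle x_i|x_j\rangle=-\langle y_i|y_j\rangle$ for $i\neq j$.
Thus $\tr[M_kM_l]=\tr[M_k'M_l']$ for $k\neq l$, and
\[
1-\sum_k\tr[M_k^2]=\sum_{k\neq l}\tr[M_kM_l]=1-\sum_k\tr[(M_k')^2]\leq C\sqrt\Delta .
\]
Lemma~\ref{lem:dls} provides a three-outcome PM with $\|M_k-P_k\|_2\leq C\Delta^{1/4}$.
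As $\Delta\leq C$, inequality \eqref{eq:F1} becomes $4F_1\leq\mathsf T_m-\tr[\Gamma_0]+C_\kappa\Delta^{1/4}$.
The claim now follows from Lemma~\ref{lem:pool}, because $\sup_{\Delta\geq0}(C_\kappa\eta\Delta^{1/4}-\Delta)\leq C_\kappa\eta^{4/3}$.
\end{proof}

\subsection{Combining all steps}
\label{sec:combine}

Set
\[
\beta_0=\frac{\eta\theta^2}{80},
\qquad
\alpha_0=-\frac14+\frac\eta4\bigl(2\theta\kappa+\theta^2\alpha_1-\tr[\Gamma_0]\bigr).
\]
Propositions~\ref{prop:reflection}, \ref{prop:linear} and~\ref{prop:pool} give, for all $m$,
\[
\bigl|\mathsf P_m(A,B)-\alpha_0-\beta_0\mathsf I_m\bigr|
\leq\beta_0\bigl(C\mu^{-2}+C_\kappa\theta+C_\kappa\theta^{-2}\eta^{1/3}\bigr).
\]
Choose rational $\mu$, $\theta$ and $\eta$, in this order, so that each of the three terms in parentheses is at most $\varepsilon/4$.
We also take $\eta$ small enough that $\|A\|,\|B\|\leq2$.
These choices depend only on $\varepsilon$.

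The operators $A$ and $B$ have dimension $r=80N|\vec E|$.
They can be computed to any fixed accuracy in operator norm in polynomial time, and so can $\alpha_0$.
Indeed, the spectra of $D_1$ and $D_2$ lie in the fixed interval $[1,\kappa]$, on which the square root and the inverse can be approximated by fixed polynomials.
Moreover, uniformly in $m$,
\[
|\mathsf P_m(A,B)-\mathsf P_m(A',B')|\leq\|A-A'\|\,\|B\|+\|A'\|\,\|B-B'\| .
\]
We may therefore replace $A$, $B$ and $\alpha_0$ by rational approximations, with $A,B$ self-adjoint of norm at most $5/2$, such that $|\mathsf P_m(A,B)-\alpha_0-\beta_0\mathsf I_m|\leq\beta_0\varepsilon$ for all $m$.
Finally, put
\[
\rho=\frac1r\Bigl(\one+\frac{A-\tr[A]\one}{10}\Bigr),
\qquad
\tau=\frac1r\Bigl(\one+\frac{B-\tr[B]\one}{10}\Bigr).
\]
These are rational states with eigenvalues in $[1/(2r),3/(2r)]$.
By \eqref{eq:shift},
\[
r\,\OPT_m(\rho,\tau)=1+\frac{\mathsf P_m(A,B)-\tr[A]\,\tr[B]}{100}.
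\]
This proves \eqref{eq:main} with $\beta=\beta_0/100$ and $\alpha=1+(\alpha_0-\tr[A]\,\tr[B])/100$. \qed

\section{Proofs of Theorems~\ref{thm:hard} and~\ref{thm:povm}}
\label{sec:hardness}

\subsection{From games to Ising instances}

A \emph{game with $\ell$ answers} consists of a finite question set $I$, a rational probability distribution $\pi$ on $I\times I$, and a set $\mathcal L_{xy}\subseteq[\ell]^2$ of losing answers for each pair of questions.
A synchronous strategy assigns to each $x\in I$ an $\ell$-outcome PM $(p_{xa})_a$ on a common space $\C^m$.
Its losing probability is
\begin{equation}
\mathrm{loss}(p)=\sum_{x,y}\pi(x,y)\sum_{(a,b)\in\mathcal L_{xy}}\tr[p_{xa}p_{yb}].
\label{eq:loss}
\end{equation}

\begin{lemma}[Adapted from \cite{jnvwy,dong}; see {\cite[Section 1 and Theorem 2.2]{cm}}]
\label{lem:mip}
There are an integer $\ell\geq2$ and an algorithm that maps each Turing machine to a game with $\ell$ answers, with the following property.
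The infimum of \eqref{eq:loss} over synchronous strategies of all dimensions is $0$ if the machine halts on the empty input, and is at least $1/2$ otherwise.
\end{lemma}

In these references, synchronous strategies are described by tracial states on finite-dimensional algebras.
Such states are limits of normalized matrix traces of representations, so the infimum is the same.

\begin{lemma}
\label{lem:halting}
There are a rational $\gamma>0$ and an algorithm that maps each Turing machine to an Ising instance and a rational number $z$ such that $\mathsf I_\infty=z$ if the machine halts, and $\mathsf I_\infty\leq z-3\gamma$ otherwise.
\end{lemma}

\begin{proof}
Take the game of Lemma~\ref{lem:mip}.
Let $\nu(x)=\frac12\sum_y(\pi(x,y)+\pi(y,x))$, and discard the questions with $\nu(x)=0$.
For arbitrary projectors $p_{xa}$ on $\C^m$, not necessarily forming PMs, define
\[
\mathcal E(p)=\mathrm{loss}(p)+\sum_x\nu(x)\delta_x^2,
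\qquad
\delta_x=\Bigl\|\one-\sum_ap_{xa}\Bigr\|_2 .
\]
Both terms are nonnegative, and $\inf\mathcal E=0$ if the machine halts.

Suppose that it does not halt.
Fix $x$, let $\Sigma=\sum_ap_{xa}$, and let $\Pi$ be the projector onto the kernel of $\Sigma$.
Put $b_a=p_{xa}\Sigma^{-1/2}$, with the inverse taken on the support.
Then $M_a=b_a^\dagger b_a+\Pi/\ell$ is a POVM, $\|\Pi\|_2\leq\delta_x$, and
\[
\sum_a\|b_a-p_{xa}\|_2^2=\tr\bigl[\Sigma(\Sigma^{-1/2}-\one)^2\bigr]\leq\|\one-\Sigma^{1/2}\|_2^2\leq\delta_x^2 .
\]
Hence $\|M_a-p_{xa}\|_2\leq3\delta_x$, and so $\sum_a\tr[M_a-M_a^2]\leq9\ell\delta_x$.
By Lemma~\ref{lem:dls} and $\delta_x\leq\ell$, there is a PM $(p'_{xa})_a$ with $\|p'_{xa}-p_{xa}\|_2\leq C_\ell\sqrt{\delta_x}$.
Doing this for every $x$ and using Jensen's inequality, we obtain
\[
\tfrac12\leq\mathrm{loss}(p')\leq\mathrm{loss}(p)+C_\ell\sum_x\nu(x)\sqrt{\delta_x}\leq\mathcal E(p)+C_\ell\,\mathcal E(p)^{1/4}.
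\]
Thus $\mathcal E(p)\geq e_1$ for a universal rational constant $e_1>0$.

It remains to write $\mathcal E$ as an Ising energy.
Use the pairs $v=(x,a)$ as vertices.
We have $\delta_x^2=1-\sum_a\tr[p_{xa}]+\sum_{a\neq b}\tr[p_{xa}p_{xb}]$, and the terms of \eqref{eq:loss} with $(x,a)=(y,b)$ are linear. Hence
\[
\mathcal E(p)=1-\sum_vc_v\,\tr[p_v]+\sum_{v\neq w}J_{vw}\,\tr[p_vp_w],
\]
where $J$ is symmetric, nonnegative and rational.
Since $\pi(x,x)\leq\nu(x)$, we have $0\leq c_{(x,a)}\leq\nu(x)$.
The row sums $J_v=\sum_{w\neq v}J_{vw}$ satisfy $J_{(x,a)}\geq\nu(x)>0$, and their total $\bar J$ is at most $2\ell^2$.

Let $G$ have edge multiplicities proportional to $J$, and let $h_v=2(c_v/J_v-1)\in[-2,0]$.
Substituting $p_v=(\one+s_v)/2$ gives
\[
\inf\mathcal E=\frac{\bar J}4\,(z-\mathsf I_\infty),
\qquad
z=1+\frac{4-2\sum_vc_v}{\bar J}.
\]
The lemma follows with $3\gamma=2e_1/\ell^2$.
\end{proof}

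\subsection{Proof of Theorem~\ref{thm:hard}}

For $h=0$, the number $(1+\mathsf I_1)/2$ is the largest fraction of the edges of $G$ that lie in a cut.
This fraction is at least $1/2$, and approximating it within any factor smaller than $17/16$ is NP-hard \cite{hastad}.
After decreasing the constant $\gamma$ of Lemma~\ref{lem:halting}, it is therefore NP-hard to compute $\mathsf I_1$ with additive error $\gamma$.
By that lemma, no algorithm computes $\mathsf I_\infty$ with additive error $\gamma$.

Apply Theorem~\ref{thm:main} with $\varepsilon=\gamma/2$, and let $c=\min(1,\beta\gamma/10)$.
Taking suprema shows that \eqref{eq:main} also holds for $m=\infty$.
The eigenvalue bounds on $\tau$ give $1/2\leq r\,\OPT_m\leq3/2$.
An approximation of $\OPT_m$ within a factor $1+3c$ thus determines $\mathsf I_m$ with additive error at most $\varepsilon+5c/\beta\leq\gamma$.
The cases $m=1$ and $m=\infty$ prove (a) and the first statement of (b), even for the factor $1+3c$.

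For finite $m$, the number $\OPT_m$ can be computed to any accuracy by searching a fine net of the unitary group.
An approximation of $\OPT_\infty/\OPT_1$ within $1+c$, or a function $m(r)$ as in (c), would therefore give an approximation of $\OPT_\infty$ within $(1+c)^2\leq1+3c$.
This proves the remaining statements. \qed

\subsection{Proof of Theorem~\ref{thm:povm}}

Apply Propositions~\ref{prop:reflection} and~\ref{prop:linear} to the instance of Lemma~\ref{lem:halting}.
Take $\mu$ to be a large universal constant and then $\theta$ a small one, and round the $\Gamma_k$ to rational self-adjoint matrices.
The supremum of $\mathsf T_m$ over $m$ is the maximum of $\psi(M)=\sum_k\tr[\Gamma_kM_k]$ over $\mathcal N(d)$, where $d=\dim\mathcal V$.
From a Turing machine we can thus compute $d$, a rational threshold $y$, and a $C$-Lipschitz linear function $\psi$ such that
\[
\max_{\mathcal N(d)}\psi\geq y+g\ \text{ if the machine halts},
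\qquad
\max_{\mathcal N(d)}\psi\leq y-g\ \text{ otherwise},
\]
where $g>0$ is universal.

The set $\mathcal N(d)$ is convex, because direct sums of ancillas realize rational convex combinations.
It contains every POVM with $M_1,M_2\leq\one/2$.
Indeed, such a POVM is the average of $(2M_1,0,\one-2M_1)$ and $(0,2M_2,\one-2M_2)$, which are mixtures of PMs.

Fix a small universal rational $\zeta>0$.
Mixing any $M\in\mathcal N(d)$ with the POVMs just described, the latter with weight $\zeta$, gives a subset of $\mathcal N(d)$ within distance $3\zeta$ of $M$.
In the coordinates $(M_1,M_2)$, this subset is a product of two operator-norm balls of radius $\zeta/4$.
It therefore contains a POVM whose first two elements have entries in $\frac{\zeta}{4d}(\Z+\mathrm i\Z)$.

Let $\mathcal G$ be the finite, computable set of POVMs on this grid with $\psi\geq y$.
If the machine halts and $\zeta$ is small enough, some element of $\mathcal G$ belongs to $\mathcal N(d)$.
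If it does not halt, all elements of $\mathcal G$ have distance at least $c=g/C$ from $\mathcal N(d)$.
An algorithm as in the theorem would thus answer ``far'' on all of $\mathcal G$ exactly when the machine does not halt.
Non-halting would then be semidecidable, which is false. \qed

\section{Approximation and optimization landscape}
\label{sec:landscape}

\subsection{Proof of Theorem~\ref{thm:two}}

The map $\mathcal P[\cdot]$ is an average of unitary conjugations.
By von Neumann's trace inequality, the left-hand side in the theorem is therefore at most $\Lambda(\rho\otimes\one_m/m,\tau\otimes\one_m)=\Lambda(\rho,\tau)$.

For the second inequality, we show by induction on $r$ that any nonnegative $A,B$ on $\C^r$ admit a rank-one PM $\mathcal Q$ with $\Tr[B\mathcal Q[A]]\geq\Lambda(A,B)/2$.
This is clear for $r\leq1$.
Let $r\geq2$, and let $\lambda_j$ and $\nu_j$ be the decreasingly ordered eigenvalues of $A$ and $B$.
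Choose a plane $\mathcal W$ that contains a top eigenvector of $A$ and a top eigenvector of $B$.
Let $a\geq\lambda_1$ and $b\geq\nu_1$ be the traces of the compressions of $A$ and $B$ to $\mathcal W$.
In $\mathcal W$, use the normalized sum and difference of two orthonormal eigenvectors of the compression of $A$.
Both diagonal entries of $A$ are then $a/2$, so these two vectors contribute $ab/2$ to the objective.

Let $A',B'$ be the compressions to $\mathcal W^\perp$.
Label the eigenvalues of $A'$ as $\lambda_2'\geq\cdots\geq\lambda_{r-1}'$ and put $\lambda_r'=0$.
Since $\mathcal W^\perp$ is orthogonal to a top eigenvector of $A$, interlacing gives $0\leq\lambda_j'\leq\lambda_j$ for $j\geq2$.
Comparing traces gives $\sum_{j\geq2}(\lambda_j-\lambda_j')=a-\lambda_1$.
The same statements hold for $B$. Therefore
\begin{align*}
\Lambda(A,B)-\Lambda(A',B')
&=\lambda_1\nu_1+\sum_{j\geq2}\bigl((\lambda_j-\lambda_j')\nu_j+\lambda_j'(\nu_j-\nu_j')\bigr)\\
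&\leq\lambda_1\nu_1+(a-\lambda_1)\nu_1+\lambda_1(b-\nu_1)\\
&=ab-(a-\lambda_1)(b-\nu_1)\leq ab .
\end{align*}
The induction hypothesis for $A',B'$ completes the basis and the proof. \qed

\subsection{Proof of Theorem~\ref{thm:traps}}

We use \eqref{eq:AB} with $m=1$, $\mathcal V=\C^d$, and $p=d=3k$.
Let $Q_j=\ket j\bra j$, $t_j=j$, $A_1=\mathrm{diag}(a_l)$, and $B_1=\mathrm{diag}(b_l)$.
By \eqref{eq:shift}, the diagonal operators $A,B$ can be turned into commuting states of full rank, and this changes the objective by an increasing affine map.
In this proof, implicit constants may depend on $k$, $A_1$ and $B_1$, but not on $\eta$.

For a PM $\mathcal P$ with basis $(x_i\oplus y_i)$, define the continuous matrix-valued function
\[
\Omega_{jl}(\mathcal P)=2\sum_i|\langle j|y_i\rangle|^2\,|\langle l|x_i\rangle|^2 .
\]
In Lemma~\ref{lem:pool} we then have
\[
F_1=\frac1{4d}\sum_{j,l}c_{jl}\Omega_{jl},
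\qquad
c_{jl}=t_jb_l-t_j^{-1}a_l .
\]
Suppose that $\Delta=0$.
Then for each $j$ there are exactly two basis vectors with $y_i$ parallel to $\ket j$, and both have $|y_i|^2=1/2$.
By orthogonality they are $(u_j\oplus\pm\ket j)/\sqrt2$ up to phases, where $(u_j)$ is an orthonormal basis of $\C^d$.
Conversely, every such basis has $\Delta=0$.
Thus, on the set $\{\Delta=0\}$, the function $\Omega$ ranges over the matrices $(|U_{jl}|^2)$ with $U$ unitary.

For a permutation $\sigma$ of $[d]$, let $\Omega^\sigma$ be the matrix with ones at the positions $(j,\sigma(j))$ and zeros elsewhere, and let $c(\sigma)=\sum_jc_{j\sigma(j)}$.
Call $\sigma$ \emph{stable} if exchanging any two of its values strictly decreases $c(\sigma)$.

\paragraph{Stable permutations give local maxima.}
We first show that, for stable $\sigma$, the matrix $\Omega^\sigma$ is a strict local maximum of $\sum c_{jl}\Omega_{jl}$ among the matrices $\Omega=(|U_{jl}|^2)$.
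After relabelling the columns we may assume that $\sigma$ is the identity.
Let $\delta^2=\sum_{j\neq l}\Omega_{jl}$.
Orthogonality of the rows $j$ and $l$ of $U$ gives $|U_{jl}|=|U_{lj}|+O(\delta^2)$, so $\Omega_{jl}=\Omega_{lj}+O(\delta^3)$. Hence
\[
\sum_{j,l}c_{jl}\Omega_{jl}-c(\sigma)=\frac12\sum_{j\neq l}(c_{jl}+c_{lj}-c_{jj}-c_{ll})\,\Omega_{jl}+O(\delta^3),
\]
which is negative for small $\delta>0$.
Choose $\delta_0>0$ so that this strict maximality holds on $\|\Omega-\Omega^\sigma\|\leq\delta_0$.

Let $\mathcal P_\eta$ be any maximizer of $\tr[B\mathcal P[A]]$ on the compact set $\mathcal U_\sigma=\{\mathcal P:\|\Omega(\mathcal P)-\Omega^\sigma\|\leq\delta_0\}$.
This set contains a PM with $\Delta=0$ and $\Omega=\Omega^\sigma$.
Comparing with that PM in Lemma~\ref{lem:pool} gives
\begin{equation}
-\Delta(\mathcal P_\eta)+\eta F_1(\mathcal P_\eta)\geq\eta\,\frac{c(\sigma)}{4d}-O(\eta^2).
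\label{eq:compare}
\end{equation}
Every limit point of $\mathcal P_\eta$ as $\eta\to0$ therefore has $\Delta=0$ and $F_1\geq c(\sigma)/(4d)$.
By the choice of $\delta_0$, it has $\Omega=\Omega^\sigma$.
For small $\eta$, all maximizers thus satisfy $\|\Omega-\Omega^\sigma\|<\delta_0$, and they are local maxima on $P(\C^{2d})$.
By \eqref{eq:compare} and $\Delta\geq0$, their value is $-\frac14+\eta\,c(\sigma)/(4d)+o(\eta)$.
So stable permutations with distinct $c(\sigma)$ give local maxima with distinct values.

Fix such a small $\eta$.
On the compact set $\|\Omega-\Omega^\sigma\|=\delta_0$, the objective is strictly below its maximum over $\mathcal U_\sigma$.
These strict inequalities, and the distinctness of the maxima, persist under small perturbations of the states.

\paragraph{Constructing $2^k$ stable permutations.}
Split $[d]$ into the blocks $I_e=\{3e-2,3e-1,3e\}$ for $e\in[k]$.
Define $g$ on $\Z_3$ by $g(0)=1$, $g(1)=2$, and $g(2)=-3$.
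The functions $1$, $t$ and $t^{-1}$ are linearly independent on each block.
For each $l\in I_e$ we can therefore choose $a_l$, $b_l^0$ and $z_l$ such that
\[
t_jb_l^0-t_j^{-1}a_l=z_l+2^eg(l-j)\qquad\text{for all } j\in I_e .
\]
Put $b_l=b_l^0+K_0e$, where $K_0$ is large.
Consider the $2^k$ permutations that act on each block either as the identity or as the cyclic shift by one.

Up to a constant, block $e$ contributes $3\cdot2^e$ for the identity, $6\cdot2^e$ for the shift, and $0$ for each odd permutation of the block.
An exchange within a block therefore decreases $c(\sigma)$, and the $2^k$ values $c(\sigma)$ are distinct.
An exchange between $j\in I_e$ and $j'\in I_{e'}$ with $e\neq e'$ changes $c(\sigma)$ by $-K_0(e-e')(j-j')$ plus a term independent of $K_0$.
This is negative when $K_0$ is large, so all $2^k$ permutations are stable. \qed

\medskip
Our results leave two constants undetermined.
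One is the best approximation factor for $\OPT_1$ achievable in polynomial time, which lies in $(1,2]$ unless $\mathrm P=\mathrm{NP}$.
The other is the supremum of $\OPT_\infty/\OPT_1$, which also lies in $(1,2]$.
Moreover, the reduction in Theorem~\ref{thm:main} uses noncommuting states, so it does not settle the complexity of the commuting case.

\begin{thebibliography}{99}

\bibitem{brs} J. Bri\"et, O. Regev, and R. Saket. Tight hardness of the non-commutative Grothendieck problem. \emph{Theory of Computing}, 13, 2017.

\bibitem{brinster} R. Brinster, P. Tirler, S. Khandelwal, et al. Robust certification of non-projective measurements: theory and experiment. arXiv:2511.04446.

\bibitem{cm} E. Culf and K. Mastel. RE-completeness of entangled constraint satisfaction problems. arXiv:2410.21223.

\bibitem{dls} M. de la Salle. Orthogonalization of positive operator valued measures. \emph{Comptes Rendus Math\'ematique}, 360, 2022.

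\bibitem{dong} Y. Dong, H. Fu, A. Natarajan, M. Qin, H. Xu, and P. Yao. The computational advantage of $\mathrm{MIP}^*$ vanishes in the presence of noise. \emph{Computational Complexity Conference}, 2024.

\bibitem{ge} D. Gross and J. Eisert. Quantum Margulis expanders. \emph{Quantum Information and Computation}, 8, 2008.

\bibitem{hm} U. Haagerup and M. Musat. An asymptotic property of factorizable completely positive maps and the Connes embedding problem. \emph{Communications in Mathematical Physics}, 338, 2015.

\bibitem{hastad} J. H\aa stad. Some optimal inapproximability results. \emph{Journal of the ACM}, 48, 2001.

\bibitem{hlw} S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. \emph{Bulletin of the American Mathematical Society}, 43, 2006.

\bibitem{hho} M. Horodecki, P. Horodecki, and J. Oppenheim. Reversible transformations from pure to mixed states and the unique measure of information. \emph{Physical Review A}, 67, 2003.

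\bibitem{jnvwy} Z. Ji, A. Natarajan, T. Vidick, J. Wright, and H. Yuen. $\mathrm{MIP}^*=\mathrm{RE}$. arXiv:2001.04383.

\bibitem{kkr} J. Kempe, A. Kitaev, and O. Regev. The complexity of the local Hamiltonian problem. \emph{SIAM Journal on Computing}, 35, 2006.

\bibitem{ko} M. Kotowski and M. Oszmaniec. Pretty-good simulation of all quantum measurements by projective measurements. arXiv:2501.09339.

\bibitem{llt} Z. Lai, L.-H. Lim, and T. Tang. Stiefel optimization is NP-hard. arXiv:2507.02839.

\bibitem{lly} Z. Lai, L.-H. Lim, and K. Ye. Grassmannian optimization is NP-hard. arXiv:2406.19377.

\bibitem{mss} L. Man\v{c}inska, P. Spaas, T. Spirig, et al. Gap-preserving reductions and RE-completeness of independent set games. Preprint, 2025.

\bibitem{mr} M. Musat and M. R\o rdam. Non-closure of quantum correlation matrices and factorizable channels that require infinite dimensional ancilla. \emph{Communications in Mathematical Physics}, 375, 2020.

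\bibitem{ogwa} M. Oszmaniec, L. Guerini, P. Wittek, and A. Ac\'in. Simulating positive-operator-valued measures with projective measurements. \emph{Physical Review Letters}, 119, 2017.

\bibitem{pechen} A. Pechen, N. Il'in, F. Shuang, and H. Rabitz. Quantum control by von Neumann measurements. \emph{Physical Review A}, 74, 2006.

\bibitem{rs} L. Rayo and I. Segal. Optimal information disclosure. \emph{Journal of Political Economy}, 118, 2010.

\bibitem{salazar} D. S. P. Salazar. Benign projective landscapes for measured quantum divergences. arXiv:2609.27767.

\bibitem{senen} A. Senen-Cerda. The suboptimality ratio of projective measurements restricted to low-rank subspaces. arXiv:2412.12413.

\bibitem{shu} K. Shu. The unbalanced Procrustes problem is NP-hard. arXiv:2612.01913.

\bibitem{wang} Y. Wang et al. Quantum state transformation by optimal projective measurements. \emph{Journal of Mathematical Chemistry}, 49, 2011.

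\bibitem{wu} R. Wu, A. Pechen, H. Rabitz, M. Hsieh, and B. Tsou. Control landscapes for observable preparation with open quantum systems. arXiv:0708.2119.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:expander}}
\label{app:expander}

Let $T_1(a,b)=(a+2b,b)$ and $T_2(a,b)=(a,b+2a)$ on $\Z_d^2$, and let $e_1,e_2$ be the coordinate vectors.
Consider the $8$-regular graph that joins $v$ to $T_1v$, $T_2v$, $T_1v+e_1$, $T_2v+e_2$, and to its images under the four inverse maps.
For every $d\geq2$, the second eigenvalue of this Margulis--Gabber--Galil graph is at most $5\sqrt2<8$ \cite[Theorem 8.2]{hlw}.
By the triangle inequality, every function $g$ on $\Z_d^2$ with mean zero thus satisfies
\[
\|g\|_{\ell^2}^2\leq C\sum_{i=1}^2\bigl(\|g\circ T_i-g\|_{\ell^2}^2+\|g(\cdot+e_i)-g\|_{\ell^2}^2\bigr).
\]
Let $\omega=e^{2\pi\mathrm i/d}$.
We take Fourier transforms and use that $T_1$ and $T_2$ are transposes of each other.
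For every $f$ with $f(0,0)=0$, this gives
\begin{equation}
\|f\|_{\ell^2}^2\leq C\Bigl(\sum_{i=1}^2\|f\circ T_i-f\|_{\ell^2}^2+\sum_{a,b}\bigl(|\omega^a-1|^2+|\omega^b-1|^2\bigr)|f(a,b)|^2\Bigr).
\label{eq:fourier}
\end{equation}

On $\C^d$ define the unitaries
\[
\mathsf X\ket j=\ket{j+1},\qquad
\mathsf Z\ket j=\omega^j\ket j,\qquad
\mathsf Q\ket j=\omega^{j^2}\ket j,\qquad
\mathsf F\ket j=d^{-1/2}\sum_l\omega^{jl}\ket l .
\]
We take $(u_1,u_2,u_3,u_4)=(\mathsf F\mathsf Q^\dagger\mathsf F^\dagger,\mathsf Q,\mathsf Z,\mathsf X)$.
The operators $\mathsf W_{(a,b)}=\mathsf X^a\mathsf Z^b$ form an orthonormal basis for $\|\cdot\|_2$.
We have $\mathsf Q\mathsf X\mathsf Q^\dagger=\omega\mathsf X\mathsf Z^2$, $\mathsf F\mathsf X\mathsf F^\dagger=\mathsf Z$, and $\mathsf F\mathsf Z\mathsf F^\dagger=\mathsf X^{-1}$.
Hence, for $i=1,2$, conjugation by $u_i$ maps $\mathsf W_v$ to $\mathsf W_{T_iv}$ up to a phase.
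Conjugation by $u_3$ and $u_4$ multiplies $\mathsf W_{(a,b)}$ by $\omega^a$ and $\omega^{-b}$, respectively.

Write $x=\sum_v\mathsf W_v\otimes x_v$.
Put $f(v)=\|x_v\|_2$ for $v\neq0$, and $f(0)=0$.
The left-hand side of the lemma equals $\|f\|_{\ell^2}^2$.
For $i=1,2$, the reverse triangle inequality gives $\|[u_i\otimes\one,x]\|_2\geq\|f\circ T_i-f\|_{\ell^2}$.
The last sum in \eqref{eq:fourier} equals $\|[u_3\otimes\one,x]\|_2^2+\|[u_4\otimes\one,x]\|_2^2$.
This proves the lemma for $d\geq2$, and for $d=1$ its left-hand side vanishes. \qed

\end{document}
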